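# LOCAL POLYNOMIAL ESTIMATES IN PARTLY LINEAR MODELS: A SHARP HÖLDER THRESHOLD FOR THE SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the model $E(Y\mid Z,X)=\beta Z+\phi(X)$, where $\phi$ has bounded $k$th derivatives and the density of $X\in\mathbb R^d$ is bounded away from zero and infinity on a compact support. Truong (1997) stated that the local polynomial estimate of $\phi$ has the optimal $L_2$ rate $n^{-k/(2k+d)}$, with no condition on the shape of the support. Let $d,k\ge2$, and let the kernel be nonnegative, Lipschitz and compactly supported. Under standard moment and identifiability conditions, we show that this rate holds on all supports with $\alpha$-Hölder boundary if and only if $\alpha>(d-1)/(2k+d-1)$. Suppose also, as Truong does, that $2k>d$. At or below the threshold there is then a support on which the $L_2$ error with the usual bandwidth tends to infinity in probability. On that support the best rate over all global bandwidths with $nh^d\ge\log n$, including data-driven ones, is exactly $(\log n/n)^{k/\nu}$, where $\nu=1+(d-1)/\alpha$. A trimmed estimate has the optimal rate on every compact support.

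**Keywords.** Partly linear models; local polynomial estimator; Hölder domain; sparse design; lower bound; rate of convergence.

## 1 Introduction

Suppose that a response $Y$, a real covariate $Z$ and a covariate $X\in\mathbb R^d$ satisfy
$$Y=\beta Z+\phi(X)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0. \tag{1.1}$$
Speckman [12] estimated $\beta$ by regressing smoothing residuals of $Y$ on those of $Z$, and estimated $\phi$ by smoothing $Y-\hat\beta Z$. Hamilton and Truong [7] studied the local linear version. For local polynomials of degree $k-1$ with $2k>d$, Theorem 1 of Truong [14] states that $h\asymp n^{-1/(2k+d)}$ gives
$$\int(\hat\phi-\phi)^2f\,dx=O_p\big(n^{-2k/(2k+d)}\big), \tag{1.2}$$
the optimal rate of Stone [13]. The design density $f$ is continuous and bounded away from zero and infinity on its support, which may be any compact set. The proof uses a bound on the inverse of the local normal matrix that is uniform over the support. Such a bound holds on a cube but not in general. We ask how irregular the support can be before (1.2) itself fails.

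The usual theory of local polynomials assumes that the support fills a fixed fraction of every small ball centered in it; see Ruppert and Wand [10] and Audibert and Tsybakov [1]. This excludes outward cusps. Pointwise density estimation at cusps is treated by Bertin, Klutchnikoff and Ouimet [3] and by Bertin and Klutchnikoff [2]. The latter show that scalar bandwidths and bounded degrees can be suboptimal at an exponential cusp. Such pointwise results do not decide (1.2), because cusps carry little mass.

It is also known that unmodified local least squares fits can have infinite expected error (Seifert and Gasser [11]). Distribution-free theory therefore truncates or constrains them (Györfi et al. [6], Kohler [8]). This does not decide (1.2) either. On a cube the infinite expectation comes from events of vanishing probability, and (1.2) is true.

We answer the question for supports with $\alpha$-Hölder boundary, when $d,k\ge2$ and the kernel is nonnegative, Lipschitz and compactly supported. For example, the local linear estimate in the plane satisfies (1.2) on every such support if $\alpha>1/5$. For $\alpha=1/5$ there is a support on which its integrated squared error tends to infinity in probability, although the design is uniform and the errors are normal. When $2k>d$, or when the kernel is one of the usual product kernels, we also find exactly how much a change of bandwidth can recover. These lower bounds concern the estimate of [14]. They are not minimax bounds, since trimming restores the optimal rate.

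Section 2 defines the estimates, Section 3 states the results, and Section 4 contains the proofs.

## 2 Method

Let $(X_i,Z_i,Y_i)$, $1\le i\le n$, be a random sample from (1.1). The distribution of $X$ is $\mu$, and its support $\Omega$ is compact. Write $|x|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$. Fix an integer $k\ge1$ and put $m=k-1$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of total degree at most $m$, and let $D=\dim\mathcal P$.

Given a kernel $K\ge0$ with $K(0)>0$, a bandwidth $h$ and a vector $y\in\mathbb R^n$, let $p_x$ minimize
$$\sum_i K\big((X_i-x)/h\big)\,\{y_i-p(X_i)\}^2,\qquad p\in\mathcal P .$$
Call $x$ *regular* if every $p\in\mathcal P$ that vanishes at all sample points of positive weight also vanishes at $x$. Then $p_x(x)$ does not depend on the choice of minimizer, and we write $p_x(x)=S(x)^Ty$. These are the usual local polynomial weights whenever the normal matrix is invertible. Every sample point is regular. At points that are not regular we put $S(x)=0$; no result depends on this convention.

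Let $S$ be the matrix with rows $S(X_i)^T$. Put $\mathbf Y=(Y_i)$, $\mathbf Z=(Z_i)$ and $\tilde{\mathbf Z}=(I-S)\mathbf Z$, and define
$$\hat\beta=\frac{\tilde{\mathbf Z}^T(I-S)\mathbf Y}{\|\tilde{\mathbf Z}\|^2},\qquad \hat\phi_{h,\beta'}(x)=S(x)^T(\mathbf Y-\beta'\mathbf Z),\qquad \hat\phi_h=\hat\phi_{h,\hat\beta},$$
with $0/0=0$. The estimates of [14] are $\hat\beta$ and $\hat\phi_h$. The loss of an estimate $\psi$ is
$$\mathcal L(\psi)=\int(\psi-\phi)^2\,d\mu .$$

Our kernels are continuous, so we may fix $r\in(0,1)$ with $K(u)\ge K(0)/2$ for $|u|\le r$. The amount of extrapolation at $x$ is measured by the reciprocal of an empirical Christoffel function,
$$\Lambda(x)=\sup\Big\{p(x)^2:\ p\in\mathcal P,\ \sum_{|X_i-x|\le rh}p(X_i)^2\le1\Big\}\in(0,\infty].$$
The *trimmed* estimate is $\hat\phi_h1\{\Lambda\le1\}$.

## 3 Results

Fix $M>0$. The first condition controls the bias.

**Condition 1** The function $\phi$ belongs to the class $\mathcal F$ of $C^k$ functions that are bounded by $M$ on $\Omega$ and whose partial derivatives of order $k$ are bounded by $M$ on $\mathbb R^d$.

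The second controls the variances and identifies $\beta$.

**Condition 2** Both $E(Z^2\mid X)$ and $\operatorname{var}(Y\mid X,Z)$ are bounded, and $E\operatorname{var}(Z\mid X)>0$.

The third describes the kernel.

**Condition 3** The kernel $K$ is nonnegative and Lipschitz, $K(0)>0$, and $K(u)=0$ for $|u|\ge1$.

In the upper bounds the distribution of $(X,Z,\varepsilon)$ is fixed, $h=h_n$ is nonrandom, and the $O_p$ terms are uniform over $\beta\in\mathbb R$ and $\phi\in\mathcal F$. We first record what holds for every design, even one without a density.

**Theorem 1** Suppose that Conditions 1–3 hold, $h\le1$ and $nh^d\to\infty$. Then
$$\hat\beta-\beta=O_p(n^{-1/2}+h^k),\qquad \mathcal L\big(\hat\phi_h1\{\Lambda\le1\}\big)=O_p\big(h^{2k}+(nh^d)^{-1}\big).$$
If $\theta(x)=E(Z\mid X=x)$ also has bounded $k$th derivatives, then $\hat\beta-\beta=O_p(n^{-1/2}+h^{2k})$.

The untrimmed estimate needs a geometric condition. From now on $d\ge2$, $0<\alpha\le1$, and $x=(x',x_d)$.

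**Condition 4** The density of $X$ is bounded away from zero and infinity on $\Omega$. Near each of its boundary points, and in suitable orthogonal coordinates, $\Omega$ coincides with $\{x_d\le g(x')\}$ for some $\alpha$-Hölder function $g$.

Set
$$\nu=1+\frac{d-1}{\alpha},\qquad b_n=\Big(\frac{\log n}{n}\Big)^{1/\nu},\qquad \alpha^*=\frac{d-1}{2k+d-1}.$$
Thus $\alpha>\alpha^*$ if and only if $\nu<2k+d$.

**Theorem 2** Suppose that Conditions 1–4 hold. There is a constant $c_1$ such that, if $c_1b_n\le h\le1$, then
$$\mathcal L(\hat\phi_h)=O_p\big(h^{2k}+(nh^d)^{-1}\big).$$

The geometry restricts the bandwidth but does not affect the order of the error. The next theorem shows that the restriction is sharp, including its logarithm. Its strongest form uses one more condition. The first alternative is assumed in [14], and the second holds for the usual product kernels.

**Condition 5** Either $2k>d$, or $K(u)>0$ for all $|u|<1$.

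The *test model* on $\Omega$ is (1.1) with $X,Z,\varepsilon$ independent, $X$ uniform on $\Omega$, $P(Z=0)=P(Z=1)=1/2$, and $\varepsilon$ standard normal.

**Theorem 3** Let $d,k\ge2$ and $0<\alpha<1$, and suppose that Condition 3 holds. Put $\gamma=(1-\alpha)/(2\nu)$. There are a fixed set $\Omega_\alpha$, whose test model satisfies Conditions 2 and 4, and a constant $c_2>0$ with the following property. In that model, with probability tending to one,
$$\mathcal L(\hat\phi_{h,\beta'})\ge \frac{n^\gamma}{nh^d} \tag{3.1}$$
simultaneously for all $(\log n/n)^{1/d}\le h\le c_2b_n$, all $\beta,\beta'\in\mathbb R$, and all $\phi$ vanishing on $\{x_d\ge-1\}$. If Condition 5 also holds, the same is true of the inequality
$$\mathcal L(\hat\phi_{h,\beta'})\ge n^\gamma . \tag{3.2}$$

Larger bandwidths avoid this failure at a cost in bias. The infimum in the next result covers any data-driven choice of the bandwidth in the stated range, and any estimate of $\beta$.

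**Theorem 4** Let $d,k\ge2$ and $0<\alpha\le\alpha^*$, and suppose that Conditions 3 and 5 hold. There are $c_3>0$ and $\phi_n\in\mathcal F$ such that, in the test model on $\Omega_\alpha$ with $\phi=\phi_n$,
$$P\Big(\inf_{h:\,nh^d\ge\log n}\ \inf_{\beta'}\ \mathcal L(\hat\phi_{h,\beta'})\ge c_3(\log n/n)^{2k/\nu}\Big)\to1 .$$
Without Condition 5, this holds with $\nu$ replaced by $2k+d$.

**Corollary** Let $d,k\ge2$, and suppose that Conditions 1–3 hold.

(a) With $h\asymp n^{-1/(2k+d)}$, the rate (1.2) holds for all designs satisfying Condition 4 if and only if $\alpha>\alpha^*$.

(b) Let $\alpha\le\alpha^*$ and assume Condition 5. In the test model on $\Omega_\alpha$, that bandwidth gives $\mathcal L(\hat\phi_h)\to\infty$ in probability when $\phi=0$. The best $L_2$ rate, uniformly over $\mathcal F$, among bandwidths with $nh^d\ge\log n$ is $(\log n/n)^{k/\nu}$. It is attained by $h=c_1b_n$.

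Indeed, $n^{-1/(2k+d)}/b_n$ tends to infinity if $\alpha>\alpha^*$ and to zero otherwise. In the second case $(nb_n^d)^{-1}=O(b_n^{2k})$. The corollary therefore follows from Theorems 2–4.

**Remarks**

1. Take $2k>d$, $\phi=0$ and a symmetric product kernel. The test model on $\Omega_{\alpha^*}$ then satisfies all the hypotheses of Theorem 1 of [14], so that theorem needs a geometric condition. For kernels as above, its parametric ingredient is unaffected. In the same example, our Theorem 1 shows that $\hat\beta$ is root-$n$ consistent while the loss of $\hat\phi_h$ diverges.

2. Inconsistency already occurs on the semialgebraic planar set
$$\Omega_0=\{0\le x_2\le1,\ \min(|x_1|,|x_1-x_2|)\le x_2^{2k+1}\}.$$
In its test model, with $k\ge2$, $\phi=0$ and $h\asymp n^{-1/(2k+2)}$, the loss exceeds a constant times $n^{1/3}$ with probability bounded away from zero. This is proved at the end of subsection 4.3.

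3. The proof of Theorem 3 uses only one property of the local fit: it interpolates when exactly $D$ points have positive weight and they determine a unique polynomial. The theorem therefore applies also to local least absolute deviation and quantile fits.

4. The exchangeability argument for the trimmed estimate is borrowed from Forster and Warmuth [5] and Mourtada, Vaškevičius and Zhivotovskiy [9]. Comparing empirical and population norms, as in the proof of Theorem 2, is a standard route to stability of least squares; see Cohen, Davenport and Leviatan [4]. The main contribution here is the sharp threshold, with the matching bounds of Theorems 2–4.

5. When Condition 5 fails, the threshold is still $\alpha^*$, but we do not determine the best rate below it. Bandwidths that vary with $x$ are not considered.

## 4 Proofs

The positive constants $c$ and $C$ may change from line to line and do not depend on $n$ or $h$. Put $\Phi=(\phi(X_i))$, $\Theta=(\theta(X_i))$ and $\boldsymbol\varepsilon=(\varepsilon_i)$.

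For $h\le1$, partition $\mathbb R^d$ into half-open cubes of side $rh/2$. The *cells* are the cubes $Q$ that meet $\Omega$; there are at most $Ch^{-d}$ of them. Let $Q^*$ be the set of points within distance $h$ of $Q$, and let $N_Q=\#\{i:X_i\in Q^*\}$. The sets $Q^*$ have bounded overlap, so $\sum_QN_Q\le Cn$. Conditions 1–3 are assumed in the next three lemmas.

**Lemma 1** Let $\rho$ be a finite measure on $\Omega$, possibly depending on $X_1,\dots,X_n$. Suppose that $a_Q=\int_Q\Lambda\,d\rho$ is finite for every cell. Put $A_1=\sum_Qa_Q$ and $A_2=\sum_Qa_QN_Q$. Then
$$\int\|S(x)\|^2d\rho\le CA_1,\qquad \int\{S(x)^T\Phi-\phi(x)\}^2d\rho\le Ch^{2k}A_2,$$
$$\int\{S(x)^Ty\}^2d\rho\le C\sum_Qa_Q\sum_{X_i\in Q^*}y_i^2\qquad(y\in\mathbb R^n).$$

**Proof.** If $\Lambda(x)<\infty$, then $x$ is regular. Write $K_i=K((X_i-x)/h)$. A least squares fit is a projection, so
$$\tfrac12K(0)\sum_{|X_i-x|\le rh}p_x(X_i)^2\le\sum_iK_ip_x(X_i)^2\le\sum_iK_iy_i^2\le C\sum_{|X_i-x|\le h}y_i^2 .$$
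Hence
$$\{S(x)^Ty\}^2\le C\Lambda(x)\sum_{|X_i-x|\le h}y_i^2. \tag{4.1}$$
This gives the first and third bounds. The weights reproduce polynomials at regular points. For the second bound, apply (4.1) to the Taylor remainders of $\phi$ about $x$, which are $O(h^k)$ for $|X_i-x|\le h$. $\square$

Let $\lambda_i$ be the leverage of $X_i$ in its cell $Q$. This is the corresponding diagonal entry of the orthogonal projection onto $\{(p(X_j))_{X_j\in Q}:p\in\mathcal P\}$. Thus
$$\lambda_i=\sup\Big\{p(X_i)^2:\sum_{X_j\in Q}p(X_j)^2\le1\Big\}\ge\Lambda(X_i),\qquad\sum_{X_i\in Q}\lambda_i\le D. \tag{4.2}$$

**Lemma 2** For every configuration of the sample points and every $y\in\mathbb R^n$,
$$\|Sy\|\le C\|y\|,\qquad\operatorname{tr}(S^TS)\le Ch^{-d},\qquad\|(I-S)\Phi\|^2\le Cnh^{2k}.$$

**Proof.** Apply Lemma 1 with $\rho=\sum_i\delta_{X_i}$. By (4.2), $a_Q\le D$. $\square$

**Lemma 3** In the setting of Lemma 1, suppose that $A_1=O_p((nh^d)^{-1})$, $A_2=O_p(1)$ and $\hat\beta-\beta=O_p(n^{-1/2}+h^k)$. Then
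$$\int(\hat\phi_h-\phi)^2d\rho=O_p\big(h^{2k}+(nh^d)^{-1}\big).$$

**Proof.** As in [14], write
$$\hat\phi_h(x)-\phi(x)=S(x)^T\boldsymbol\varepsilon+\{S(x)^T\Phi-\phi(x)\}-(\hat\beta-\beta)S(x)^T\mathbf Z .$$
Condition on $X_1,\dots,X_n$. By Lemma 1 and Condition 2, the expectations of $\int\{S(x)^T\boldsymbol\varepsilon\}^2d\rho$ and $\int\{S(x)^T\mathbf Z\}^2d\rho$ are at most $CA_1$ and $CA_2$. The middle term is bounded in Lemma 1. $\square$

### 4.1 Proof of Theorem 1

Put $V=\mathbf Z-\Theta$ and $v_0=E\operatorname{var}(Z\mid X)>0$. Then $\|V\|^2/n\to v_0$ in probability. Since $\theta$ is bounded, Lemma 2 and conditional second moments give
$$\|SV\|^2=O_p(h^{-d})=o_p(n),\qquad V^T(I-S)\Theta=O_p(n^{1/2}).$$
Therefore $V^T\tilde{\mathbf Z}/n\to v_0$ in probability. By the Cauchy–Schwarz inequality, $\|\tilde{\mathbf Z}\|^2\ge n(v_0+o_p(1))$. When $\tilde{\mathbf Z}\ne0$,
$$\hat\beta-\beta=\frac{\tilde{\mathbf Z}^T(I-S)\boldsymbol\varepsilon}{\|\tilde{\mathbf Z}\|^2}+\frac{\tilde{\mathbf Z}^T(I-S)\Phi}{\|\tilde{\mathbf Z}\|^2}.$$
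Given the covariates, the first term has mean zero and variance at most $C/\|\tilde{\mathbf Z}\|^2$. The second is $O_p(h^k)$ by Lemma 2.

If $\theta$ has bounded $k$th derivatives, the last bound of Lemma 2 applies also to $\Theta$. Hence
$$\tilde{\mathbf Z}^T(I-S)\Phi=\{(I-S)\Theta\}^T(I-S)\Phi+V^T(I-S)^T(I-S)\Phi=O(nh^{2k})+O_p(n^{1/2}h^k).$$
This proves both assertions about $\hat\beta$.

Now add an independent point $X_0\sim\mu$ to the sample, and let $Q_0$ be its cell. Denote the leverages and counts of the enlarged sample by $\lambda_i'$ and $N_Q'$. Any $p$ admissible in the definition of $\Lambda(X_0)$ gives $\lambda_0'\ge p(X_0)^2/\{1+p(X_0)^2\}$. Thus $\min\{1,\Lambda(X_0)\}\le2\lambda_0'$. Exchangeability and (4.2) give
$$E\lambda_0'\le\frac{Ch^{-d}}{n+1},\qquad E(\lambda_0'N'_{Q_0})\le\frac D{n+1}E\sum_QN_Q'\le C .$$
Let $\rho$ be the restriction of $\mu$ to $\{\Lambda\le1\}$. These bounds show that $EA_1\le C/(nh^d)$ and $EA_2\le C$, so Lemma 3 applies. The rest of the loss is at most $M^2\mu\{\Lambda>1\}$, whose expectation is also at most $C/(nh^d)$. $\square$

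### 4.2 Proof of Theorem 2

By Theorem 1 and Lemma 3, it suffices to show that, with probability tending to one,
$$\int_Q\Lambda\,d\mu\le C/n\quad\text{for every cell }Q. \tag{4.3}$$

Condition 4 and compactness provide $\kappa,t_0\in(0,1]$ and finitely many orthogonal maps $O_j$ with the following property. For each $x\in\Omega$ there is a $j$ such that
$$x+O_j\{(u',-t):0\le t\le t_0,\ |u'|\le\kappa t^{1/\alpha}\}\subset\Omega .$$
Put $G_0=[0,1]^{d-1}\times[1,2]$ and
$$T_ju=O_j\big(\kappa(c_0h)^{1/\alpha}u',\,-c_0hu_d\big).$$
For a small constant $c_0$, we have $T_jG_0\subset\{|u|\le rh/2\}$, and each $x\in\Omega$ has a $j$ with $x+T_jG_0\subset\Omega$. The common volume of the sets $T_jG_0$ is $v=\kappa^{d-1}(c_0h)^\nu$.

By equivalence of norms on $\mathcal P$, both $|q(0)|$ and $\max_{G_0}|\nabla q|$ are at most $C\max_{G_0}|q|$. Fix a large integer $L$, depending only on $d$ and $m$. Any translate of the grid of side $1/L$ has a cube $R\subset G_0$ lying within distance $2/L$ of a maximizer of $|q|$ on $G_0$. On this cube,
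$$\min_R|q|\ge\tfrac12\max_{G_0}|q|\ge c|q(0)|. \tag{4.4}$$

Consider those sets $T_j(L^{-1}(z+[0,1]^d))$, $z\in\mathbb Z^d$, that are contained in $\Omega$. There are at most $C/v$ of them, and each has $\mu$-measure at least $cv$. By the Chernoff bound, all of them contain at least $cnv$ sample points, except with probability at most $Cv^{-1}e^{-cnv}$. This tends to zero when $h\ge c_1b_n$ and $c_1$ is large.

On that event, apply (4.4) to $q(u)=p(x+T_ju)$. For every $p\in\mathcal P$ and $x\in\Omega$ we obtain
$$p(x)^2\le\frac C{nv}\sum_j\sum_ip(X_i)^2\,1\{X_i\in x+T_jG_0\}.$$
The set of $x$ for which $X_i\in x+T_jG_0$ has volume $v$. Integration over a cell therefore cancels the factor $1/v$:
$$\int_Qp^2d\mu\le\frac Cn\sum_{X_i\in Q^+}p(X_i)^2, \tag{4.5}$$
where $Q^+$ is the set of points within distance $rh/2$ of $Q$.

Cells of measure zero may be ignored. For the others, the left side of (4.5) is positive definite, so the sum on the right defines an inner product on $\mathcal P$. Let $p_1,\dots,p_D$ be an orthonormal basis. Every point of $Q^+$ is within $rh$ of every point of $Q$, so $\Lambda\le\sum_lp_l^2$ on $Q$. Now (4.5) gives (4.3). $\square$

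### 4.3 Proof of Theorem 3

The support will be a box with many thin spikes on its upper face. Some windows will contain exactly $D$ observations, all in one thin box, so that the fitted polynomial is very large nearby. We begin with two lemmas. Here $m\ge1$ and $G=[-1,m+1]^d$.

**Lemma 4** There are constants $c,R_0>0$, depending only on $d$ and $m$, with the following property. For each $0<\eta\le1$ there is a set $E_\eta\subset G^D\times\mathbb R^D$ whose measure, under the product of Lebesgue measure and standard normal measure, is at least $c\eta$. For nodes and responses in $E_\eta$ there is a unique interpolant $P\in\mathcal P$, and
$$|P(u)|\ge\frac{|u_1|^m}{2\eta}\quad\text{whenever}\quad|u_1|\ge R_0\max(1,|u_2|,\dots,|u_d|). \tag{4.6}$$

**Proof.** Let $\mathcal A$ consist of the $D-1$ multi-indices $s$ of total degree at most $m$ other than $(m,0,\dots,0)$. Let $\mathcal P'$ be the span of the monomials $u^s$, $s\in\mathcal A$. The products $\prod_l\binom{u_l}{s_l}$, $s\in\mathcal A$, form a basis of $\mathcal P'$. Their evaluation matrix on $\mathcal A$, ordered by total degree, is triangular with unit diagonal.

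Choose one node in a small fixed neighborhood of each point of $\mathcal A$. Interpolation from $\mathcal P'$ at these nodes is uniquely solvable and depends continuously on the nodes. Let $p$ be $u_1^m$ minus its interpolant from $\mathcal P'$. For the unperturbed nodes,
$$p(u)=u_1(u_1-1)\cdots(u_1-m+1),$$
which has opposite signs at $u_1=-1/2$ and $u_1=1/2$. If the neighborhoods are small, the coefficients of $p$ stay bounded and $p$ changes sign on every segment $[-\frac12,\frac12]\times\{z\}$, $z\in[0,1]^{d-1}$. Its gradient is bounded on $G$, and its zero set is null. Hence $\{u\in G:0<|p(u)|\le\eta\}$ has volume at least $c\eta$. Choose the last node $u^*$ in this set.

Require the first $D-1$ responses to lie in $[-1,1]$. Their interpolant $q\in\mathcal P'$ then has bounded coefficients, so $|q|\le C_0$ on $G$ for a constant $C_0$. Require the last response to satisfy $y^*\ge C_0+1$. These requirements define $E_\eta$, which has measure at least $c\eta$.

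The polynomials in $\mathcal P$ that vanish at the first $D-1$ nodes are the multiples of $p$. The interpolant is therefore unique, and it equals
$$P=q+\frac{y^*-q(u^*)}{p(u^*)}\,p .$$
For $R_0\ge1$, each monomial of $\mathcal P'$ has absolute value at most $|u_1|^m/R_0$ in the region of (4.6). For large $R_0$ we thus have $|p(u)|\ge\frac34|u_1|^m$ and $|q(u)|\le\frac14|u_1|^m$ there. The coefficient of $p$ in $P$ has absolute value at least $1/\eta$, and (4.6) follows. $\square$

A *site* consists of a set $W\subset\Omega$, a box $B\subset W$, and an affine bijection from $B$ onto $G$. Call the site *$\eta$-bad* if:

* $W$ contains exactly $D$ sample points;
* all of them lie in $B$ and have $Z_i=0$;
* their images in $G$ and their errors $\varepsilon_i$, in some order, belong to $E_\eta$.

**Lemma 5** In a test model, consider $N$ sites with disjoint sets $W$. Suppose that each has $n\mu(W)\le\lambda$ and $n\mu(B)\ge c$. The probability that none is $\eta$-bad is at most $e\sqrt n\exp(-c'N\eta e^{-\lambda})$, where $c'>0$ depends only on $c$, $d$ and $m$.

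**Proof.** Let the sample size first be Poisson with mean $n$. The sites are then independent. By Lemma 4, each is $\eta$-bad with probability at least a constant times
$$e^{-n\mu(W)}\{n\mu(B)\}^D\eta .$$
So none is $\eta$-bad with probability at most $\exp(-c'N\eta e^{-\lambda})$. Now condition on the sample size being $n$, an event of probability at least $1/(e\sqrt n)$. $\square$

**The support.** For integers $1\le i<j$, choose disjoint cubes $R_{ij}\subset(0,1)^{d-1}$ of side $cj^{-3}$. This is possible because $\sum_jj\cdot j^{-3}<\infty$. With $\sigma=2^{-i}$ and $w=2^{-j}$, pack $R_{ij}$ with $\lfloor cj^{-3}/(8\sigma)\rfloor^{d-1}$ disjoint open cubes of side $8\sigma$, called *plots*. A plot with center $z$ receives the two spikes
$$(w-|x'-z|)_+^\alpha,\qquad\big(w-|x'-z-\tfrac14r\sigma e_1|\big)_+^\alpha .$$
Both are supported inside the plot. Each has height at least $w^\alpha/2$ within distance $w/2$ of its center.

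Let $g$ be the supremum of all the spikes. Each spike is $\alpha$-Hölder with constant one, and hence so is $g$. Define
$$\Omega_\alpha=\{x:\ x'\in[-1,2]^{d-1},\ -4\le x_d\le g(x')\}.$$
Near any boundary point this set coincides with the subgraph of $g$ or with a box. Its test model therefore satisfies Conditions 2 and 4.

**Choice of scales.** Put $\delta=\gamma/5$. Write $a\succeq b$ if $a\ge b/(\log n)^C$ for all large $n$, uniformly over the bandwidths of the theorem. Given such an $h$, let $\sigma$ be the power of two with $\sigma/2<h\le\sigma$. Only $O(\log n)$ values of $\sigma$ occur. Let $w$ be the smallest power of two with
$$w\ge\max\{(n\sigma)^{-1/(d-1)},\ (32\sigma)^{1/\alpha}\}.$$
Since $n\sigma^d\ge\log n$ and $\alpha<1$, we have $w/\sigma\to0$ uniformly. Moreover,
$$w^\alpha\ge32\sigma,\qquad1\le n\sigma w^{d-1}\le C(1+c_2^\nu\log n),\qquad\sigma^{-(1-\alpha)}\succeq n^{2\gamma}, \tag{4.7}$$
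where $C$ does not depend on $c_2\le1$. The index $j=\log_2(1/w)$ is $O(\log n)$. The number of plots with parameters $(\sigma,w)$ is therefore $\succeq\sigma^{1-d}$.

For each $\sigma$ we define below two families of sites. In each family the sets $W$ are disjoint, the number of sites is $N\succeq\sigma^{1-d}$, and
$$n\mu(B)\ge c,\qquad n\mu(W)\le Cn\sigma w^{d-1}.$$
By (4.7), we can choose $c_2$ so that $n\mu(W)\le\delta\log n$ for large $n$. Take $\eta=n^{2\delta}/N$, which is at most one for large $n$. By Lemma 5, a family has no $\eta$-bad site with probability at most $e\sqrt n\exp(-cn^\delta)$.

Thus, with probability tending to one, both families have a bad site for every $\sigma$. This event does not involve $\beta$, $\beta'$ or $\phi$, and we work on it from now on. All sites will lie in $\{x_d\ge-1\}$. At a bad site we therefore have $Y_i-\beta'Z_i=\varepsilon_i$ for all $D$ observations.

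**First family: extrapolation between spikes.** For each plot with parameters $(\sigma,w)$ and each integer $1\le l\le w^\alpha/(16\sigma)$, put
$$W=\{x\in\Omega_\alpha:|x'-z|<4\sigma,\ |x_d-4l\sigma|<2\sigma\},$$
$$B=\{|x'-z|\le w/2,\ |x_d-4l\sigma|\le r\sigma/8\},\qquad B'=B+\tfrac14r\sigma e_1 .$$
The set $W$ lies above $\{x_d=0\}$ and has volume at most $8\sigma(2w)^{d-1}$. The boxes $B$ and $B'$ lie in the two spikes, and each has volume $r\sigma w^{d-1}/4\ge c/n$. There are $N\succeq\sigma^{-d}w^\alpha$ sites. Map $B$ onto $G$ by translating and rescaling each coordinate.

Let $x\in B'$. All of $B$ is within distance $r\sigma/2<rh$ of $x$, and the part of $\Omega_\alpha$ within distance $h$ of $x$ lies in $W$. At a bad site, exactly the $D$ observations in $B$ have positive weight, and the local fit interpolates them.

The image $u$ of $x$ under the affine map has $|u_1|\ge c\sigma/w\to\infty$, while its other coordinates are bounded. Since $\mathcal P$ is affine invariant, (4.6) gives $|\hat\phi_{h,\beta'}(x)|\ge c(\sigma/w)^m/\eta$. Integrating over $B'$, where $\phi=0$, we get
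$$\mathcal L(\hat\phi_{h,\beta'})\succeq n^{-4\delta}\Delta,\qquad \Delta=n^{-1}\sigma^{-2d}w^{2\alpha}(\sigma/w)^{2m}. \tag{4.8}$$

Since $w\le\sigma\le1$, $d\ge2$ and $m\ge1$,
$$n\sigma^d\Delta=\sigma^{2-d}w^{2\alpha-2}(\sigma/w)^{2m-2}\ge\sigma^{-(1-\alpha)}\succeq n^{2\gamma}.$$
As $2\gamma-4\delta>\gamma$ and $\sigma\asymp h$, this proves (3.1).

Suppose that $2k>d$, or equivalently $2m-d+1\ge0$. By (4.7), $n^{-1}\succeq\sigma w^{d-1}$, so
$$\Delta\succeq\sigma^{-d}w^{2\alpha}(\sigma/w)^{2m-d+1}.$$
If $d\ge3$, the right side is at least $\sigma^{2-d}\ge\sigma^{-1}$. If $d=2$, it is at least $(w^\alpha/\sigma)w^{\alpha-1}\ge\sigma^{-(1-\alpha)}$. In both cases $\Delta\succeq n^{2\gamma}$, and (4.8) gives (3.2).

**Second family: extrapolation from the upper face.** It remains to prove (3.2) when $K>0$ on the open cube. We may assume $d\ge3$, since $d=2$ implies $2k>d$. Put $t=1/(n\sigma^{d-1})$, so that $t/\sigma\le1/\log n$. For each plot define
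$$W=\{x\in\Omega_\alpha:|x'-z|<4\sigma,\ -2t\le x_d\le2\sigma\},\qquad B=\{|x'-z|\le\sigma/4,\ -t\le x_d\le0\}.$$
The volume of $B$ is $2^{1-d}/n$, and that of $W$ is at most $C(1/n+\sigma w^{d-1})$. Map $B$ onto $G$ coordinatewise, with the vertical coordinate becoming the first one.

The box
$$B_h'=\{|x'-z|\le w/2,\ h-2t<x_d<h-t\}$$
lies in the first spike and has volume $w^{d-1}t\ge t/(n\sigma)$. For $x\in B_h'$, the open window $\{u:|u-x|<h\}$ contains $B$, and its intersection with $\Omega_\alpha$ lies in $W$. At a bad site the fit again interpolates. The image of $x$ has $|u_1|\ge c\sigma/t\to\infty$ and bounded other coordinates. By (4.6),
$$\mathcal L(\hat\phi_{h,\beta'})\ge\frac{ct}{n\sigma}\Big(\frac\sigma t\Big)^{2m}\eta^{-2}\ge c\sigma^dN^2n^{-4\delta}\succeq\sigma^{2-d}n^{-4\delta}\succeq n^{2\gamma-4\delta}.$$
This completes the proof of Theorem 3. $\square$

**Proof of Remark 2.** Use the single site
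$$W=\Omega_0\cap\{x_2\le2h\},\qquad B=\{|x_1|\le(rh/4)^{2k+1},\ rh/4\le x_2\le rh/2\},$$
with $B$ mapped onto $G$ coordinatewise. Both sets have measure of order $1/n$. The site is therefore $1$-bad with probability at least $c\binom nDn^{-D}(1-C/n)^{n-D}$, which is bounded away from zero.

On that event the fit interpolates at every point of $B'=\{(x_1+x_2,x_2):x\in B\}\subset\Omega_0$. The images of these points have $|u_1|\ge ch^{-2k}$ and bounded $u_2$. By (4.6), the loss is at least $cn^{-1}h^{-4k(k-1)}\ge cn^{1/3}$. $\square$

### 4.4 Proof of Theorem 4

We need a lower bound for the bias that holds for all large bandwidths at once.

**Lemma 6** Suppose that $\tau_n\to0$ and $\tau_n\ge n^{-1/(2k+d)}$ for large $n$. There are $\phi_n\in\mathcal F$, vanishing on $\{x_d\ge-1\}$, such that in the test model on $\Omega_\alpha$ with $\phi=\phi_n$,
$$P\Big(\inf_{h\ge\tau_n}\inf_{\beta'}\mathcal L(\hat\phi_{h,\beta'})\ge c\tau_n^{2k}\Big)\to1 .$$

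**Proof.** Put $B_0=[0,1]^{d-1}\times[-3,-2]$ and $B_1=[-1,2]^{d-1}\times[-4,-1]$. Let $\chi$ be a smooth function that equals one on $B_0$ and is supported in the interior of $B_1$. For a large constant $J$, to be chosen, define
$$\omega=2\pi\lceil J/\tau_n\rceil,\qquad a_n=c\,\omega^{-k},\qquad\phi_n(x)=a_n\chi(x)\cos(\omega x_1).$$
For small $c$ we have $\phi_n\in\mathcal F$. Throughout the proof, $x\in B_0$, $h\ge\tau_n$ and $\bar h=\min(h,1)$.

*The weights.* Partition $B_1$ into cubes of side $1/\lceil\tau_n^{-1}\log n\rceil$, which is $o(1/\omega)$. Their expected counts exceed a positive power of $n$. Hence, on an event $\mathcal E_n$ of probability tending to one, all counts equal $1+o(1)$ times their expectations. On $\mathcal E_n$,
$$\frac1{n\bar h^d}\sum_{X_i\in B_1}F(X_i)=\bar h^{-d}\int_{B_1}F\,d\mu+o(1). \tag{4.9}$$
This is uniform over $x$, $h$ and all functions $F$ on $B_1$ that are bounded by $C$, have Lipschitz constant at most $C\omega$, and vanish for $|u-x|\ge h$.

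Let $H$ be the normal matrix at $x$, written in the monomials of $(u-x)/\bar h$ and divided by $n\bar h^d$. We have
$$K((u-x)/h)\ge\tfrac12K(0)\big(1-|u-x|/(r\bar h)\big)_+,$$
and the right side is supported in $B_1$. By (4.9), the smallest eigenvalue of $H$ is bounded below on $\mathcal E_n$ for large $n$. Consequently
$$S_i(x)=(n\bar h^d)^{-1}L_{x,h}(X_i), \tag{4.10}$$
where $L_{x,h}(u)$ is $K((u-x)/h)$ times a polynomial in $(u-x)/\bar h$ with bounded coefficients. On the convex hull of $\Omega_\alpha$, this function is bounded by $C$ and has Lipschitz constant at most $C/\bar h$. These constants do not depend on $J$.

*The signal.* Apply (4.9) to $L_{x,h}(u)\chi(u)\cos(\omega u_1)$ and integrate by parts in $u_1$. If $J$ is large, then on $\mathcal E_n$, for large $n$,
$$|S(x)^T\Phi|\le a_n\{C/(\omega\bar h)+o(1)\}\le a_n/8. \tag{4.11}$$

*The noise.* Let $\psi(x)$ be $1$ or $\cos(\omega x_1)$, and let $\xi_i$ be $\varepsilon_i$ or $Z_i-\frac12$. Write
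$$U(h)=\int_{B_0}\psi(x)\sum_iS_i(x)\xi_i\,dx=\sum_i\ell_i(h)\xi_i .$$
On $\mathcal E_n$, (4.10) gives $|\ell_i(h)|\le C/n$. Given the design, $U(h)$ is therefore sub-Gaussian with variance parameter at most $C/n$.

Since $K$ is Lipschitz and $H^{-1}$ is bounded, $\ell_i$ is a Lipschitz function of $1/h\in(0,1/\tau_n]$, with constant at most $n^C$. Take a grid in $1/h$ of mesh $n^{-C-2}$. A union bound over the grid, together with $\sum_i|\xi_i|=O_p(n)$, yields
$$\sup_{h\ge\tau_n}|U(h)|=O_p\big(\sqrt{\log n/n}\big)=o_p(a_n). \tag{4.12}$$

*Conclusion.* Put $t=\beta-\beta'$. The weights sum to one, so
$$\hat\phi_{h,\beta'}(x)-\phi_n(x)=S(x)^T\Phi-\phi_n(x)+\frac t2+t\sum_iS_i(x)(Z_i-\tfrac12)+S(x)^T\boldsymbol\varepsilon .$$
Let $\zeta$ be the $L_2(B_0,dx)$ norm of this function. The cube $B_0$ has unit volume, and $\cos(\omega x_1)$ has mean $0$ and mean square $1/2$ on it. Integrate against $1$ and against $\cos(\omega x_1)$. By (4.11) and (4.12),
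$$\zeta\ge\frac{|t|}2-\frac{a_n}8-(1+|t|)o_p(a_n),\qquad\zeta\ge\frac{3a_n}8-(1+|t|)o_p(a_n),$$
where the $o_p$ terms do not depend on $h$ or $t$. Use the first bound when $|t|\ge1$ and the second when $|t|<1$. With probability tending to one, $\zeta\ge a_n/4$ for all $h$ and $t$. Since $\mathcal L(\hat\phi_{h,\beta'})\ge c\zeta^2$ and $a_n\asymp\tau_n^k$, the lemma follows. $\square$

We now prove Theorem 4. Since $\alpha\le\alpha^*$, we have $\nu\ge2k+d$.

Under Condition 5, take $\tau_n=c_2b_n$ and the functions $\phi_n$ of Lemma 6. For $h\ge\tau_n$, the lemma gives a loss of at least $cb_n^{2k}$. For $(\log n/n)^{1/d}\le h\le\tau_n$, (3.2) gives a loss of at least $n^\gamma$.

Without Condition 5, take $\tau_n=c_2(\log n/n)^{1/(2k+d)}\le c_2b_n$. Lemma 6 again covers $h\ge\tau_n$. For the smaller bandwidths, (3.1) gives a loss of at least $n^\gamma/(n\tau_n^d)$, which exceeds $\tau_n^{2k}$ for large $n$. $\square$
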